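# Learning Rules That Pay for Quality: Net Votes in Multi-Armed Bandits with Endogenous Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Ghosh and Hummel's model of user-generated content, a bandit algorithm divides $T$ views among contributors, who value views and choose whether to enter and at what quality. We ask which algorithm pays the most views for a small improvement in quality. The answer is exact for every horizon and number of arms: display the contribution with the most upvotes minus $w$ times downvotes. With $w=\theta/(1-\theta)$, the total marginal reward that this rule offers at a common quality $\theta$ is at least what any algorithm offers at any profile of qualities up to $\theta$.

We then show that counting net votes is an optimal *mechanism*. If the reciprocal of the cost of quality is concave and $T$ is large, it sustains exactly the highest common quality that any mechanism can sustain in a symmetric equilibrium, for any number of potential contributors. For costs proportional to $(\gamma-q)^{-\alpha}$ with $\alpha\le1$ and a large pool of contributors, the least strong regret over all mechanisms and all symmetric mixed equilibria is $(1+o(1))\frac{3\alpha}{4}\sqrt{2\pi\gamma(1-\gamma)T}$, and net votes attain it.

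## 1 Introduction

Many sites that host answers, comments or reviews order them by subtracting downvotes from upvotes. As a way of learning, this has obvious faults. It makes no allowance for uncertainty, and an early favorite can stay on top while a better contribution goes unread. A bandit algorithm such as UCB [1] avoids both faults.

But a display rule also pays contributors, in attention. Ghosh and Hummel [9] model this as a bandit problem whose arms are supplied by strategic agents. They show that UCB can elicit very poor content, while UCB on a random subset of the contributions has regret $o(T)$ against the highest conceivable quality $\gamma$. An agent's effort in their model depends on how many more views a slightly better contribution would receive. Which learning algorithm makes this number largest? And does that algorithm elicit the best content?

**Our contributions.** We show that a weighted count of net votes maximizes the marginal reward to quality among all adaptive algorithms, with no error term (Theorem 3.1). The maximum has order $T^{3/2}$, and we find its constant. For UCB on $\sqrt T$ sampled arms of equal quality, the same quantity is $O(T^{5/4}\sqrt{\ln T})$.

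A strong marginal reward does not by itself give an equilibrium, since an agent might prefer to submit something much worse and much cheaper. We rule this out whenever the reciprocal of the cost function is concave, and conclude that net votes sustain the highest common quality that any mechanism can (Theorem 4.1). For power-law costs we obtain the optimal equilibrium regret with its leading constant, allowing mixed strategies (Theorem 4.2).

The weight on downvotes is tuned to the cost function. The lower bounds cover every symmetric equilibrium of every mechanism. The upper bounds exhibit one equilibrium, and extend to all symmetric equilibria when the number of agents is fixed (Theorem 4.3).

**Related work.** The model is due to Ghosh and Hummel [9]. From their analysis of the 1-failure rule of [2] we also take the idea of comparing the zero-profit condition with the first-order condition. Later work designs learning algorithms for creators who produce new content over time [11] and for arms that exert effort on each pull [4]. Nguyen [13] studies a testing window with a pass bar, and identifies the slope of the pass probability as the source of incentives. Chen and Lu [3] relate the slope of expected pull counts to the variability of an allocation. We know of no earlier work that identifies an optimal mechanism, or the optimal regret constant, in the model of [9].

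The net-vote rule itself is not new. For exogenous arms it is the satisficing rule analyzed by Tamatsukuri and Takahashi [15]. The closest mathematical result is the theorem of Feldman [5], extended to many arms by Rodman [14], that myopic play is optimal when one arm is distinguished from otherwise identical arms. The equal-quality case of Theorem 3.1 is an infinitesimal form of their theorem, and we prove it by Feldman's interchange method. Writing marginal incentives through likelihood ratios is standard in contract theory [10], including with sequential monitoring [8]. What we add is the bound for unequal qualities, its evaluation, and the equilibrium analysis, which is the main part of the paper.

## 2 Model and Preliminaries

We use the model of [9], which builds on [7], with one display slot. There is one type of agent except in Corollary 4.1.

**Content.** A contribution of quality $q$ receives an upvote with probability $q$ each time it is displayed, and otherwise a downvote. Qualities lie in $[0,\gamma)$, where $\gamma\in(0,1)$ is fixed.

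**Contributors.** Each of $K=K(T)\ge2$ agents either stays out and earns $0$, or contributes some quality $q$ and earns her expected number of views minus $c(q)$. The cost $c$ is increasing and continuously differentiable, with $c(0)>0$ and $c(q)\to\infty$ as $q\to\gamma$.

**Mechanism.** An *algorithm* for $k\ge1$ arms displays one arm $I_t$ in each of $T$ periods, using past votes and its own randomness. A *mechanism* labels the $k$ contributions it receives in uniformly random order and runs an algorithm on them. The algorithm may depend on $k,K,T,\gamma$ and $c$.

**Solution Concept.** We consider symmetric equilibria $(\beta,F)$, in which each agent enters with probability $\beta$ and draws her quality from $F$. Thus $k$ is Binomial$(K,\beta)$. A mechanism *sustains* quality $\theta$ if it has such an equilibrium with $\beta>0$ and $F$ concentrated at $\theta$.

**Equilibrium Regret.** The strong regret $R(T)$ of an equilibrium is $\gamma T$ minus the expected number of upvotes. We write $R^*(T)$ for its infimum over all mechanisms and all their symmetric equilibria.

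### 2.1 Preliminaries

Let $N_i(\mathbf q)$ be the expected number of views that an algorithm gives arm $i$ when the qualities are $\mathbf q=(q_1,\dots,q_k)$. This is a polynomial in $\mathbf q$.

**Definition 2.1** (Incentive power). *The incentive power of an algorithm at $\mathbf q$ is*
$$\Pi(\mathbf q)=\sum_{i=1}^k q_i\,\frac{\partial N_i}{\partial q_i}(\mathbf q).$$

Let $b(q)$ be the expected number of views of an entrant who chooses $q$ while the others play $(\beta,F)$. Summing over agents gives
$$K\beta\,E_F[b(q)]=T\Pr(k\ge1),\qquad K\beta\,E_F[q\,b'(q)]=E[\Pi(q_1,\dots,q_k)].\tag{1}$$
For $\beta>0$, the pair $(\beta,F)$ is an equilibrium exactly when there is a profit $p\ge0$, with $p=0$ if $\beta<1$, such that $b-c\le p$ everywhere, with equality on the support of $F$. In particular,
$$q\,b'(q)=q\,c'(q)\quad\text{on the support of }F.\tag{2}$$
So incentive power limits the marginal cost that agents can be induced to bear.

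Throughout, we write
$$w(q)=\frac q{1-q},\qquad \kappa=\frac23\sqrt{\frac2\pi}=0.5319\ldots$$

## 3 Net-Vote Mechanism

Let $u_i$ and $d_i$ be the numbers of upvotes and downvotes that arm $i$ has received so far.

**Definition 3.1** ($\mathcal M_{\rm NET}(\theta)$). *In each period, display the arm with the largest score $u_i-w(\theta)d_i$, breaking ties in favor of the lowest label.*

While unseen contributions remain, the rule stays with each one until its score turns negative. It resembles the 1-failure rule studied in [9], except that $w(\theta)$ upvotes cancel a failure.

Let $W_k(\theta)$ be the incentive power of this rule with $k$ arms, all of quality $\theta$. Note that $W_0=W_1=0$. Proofs are deferred to the appendix.

**Theorem 3.1.** *For all $k$, $T$ and $\theta\in[0,1)$, every algorithm satisfies $\Pi(\mathbf q)\le W_k(\theta)$ at every $\mathbf q\in[0,\theta]^k$. Moreover, $W_k$ is continuous in $\theta$.*

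The inclusion of unequal qualities will let us handle mixed equilibria. We next evaluate the maximum.

**Theorem 3.2.** *As $T\to\infty$, uniformly over $k\ge2$ and over $\theta$ in compact subsets of $(0,1)$,*
$$W_k(\theta)=(1+o(1))\Big(1-\frac1k\Big)\kappa\sqrt{w(\theta)}\;T^{3/2}.$$

Two contributions therefore already provide half the power of an unlimited supply. UCB, in contrast, is weak when it explores many contributions.

**Proposition 3.1.** *With $G\le T$ arms of equal quality $\theta\le\gamma$, the UCB algorithm of [9] has incentive power $O\big(T^{3/2}\sqrt{(\ln T)/G}\big)$.*

## 4 Optimizing Equilibrium Regret

We now ask whether all of this power can be used in equilibrium. We assume one of the following.

* **(A)** The function $1/c$ is concave, and $K(T)\ge2$ is arbitrary.
* **(B)** $c(q)=A(\gamma-q)^{-\alpha}$ with $1<\alpha<2$, and $K(T)=o(T^{1-\alpha/2})$.

Condition (A) includes $c(q)=A(\gamma-q)^{-\alpha}$ for $0<\alpha\le1$.

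### 4.1 The Highest Sustainable Quality

Suppose all entrants choose $\theta$. By (1), under any mechanism each of them expects
$$a(\beta)=T\,\frac{1-(1-\beta)^K}{K\beta}$$
views, a quantity that decreases from $T$ to $T/K$ as $\beta$ goes from $0$ to $1$. Hence $c(\theta)<T$, and the entry probability $\beta(\theta)$ is determined: it is $1$ if $c(\theta)\le T/K$, and otherwise solves $a(\beta)=c(\theta)$. By (1), (2) and Theorem 3.1, every sustainable $\theta$ satisfies
$$\theta\,c'(\theta)\le\frac{E[W_k(\theta)]}{K\beta(\theta)},\qquad k\sim\text{Binomial}(K,\beta(\theta)).\tag{3}$$

**Theorem 4.1.** *Assume (A) or (B). For all sufficiently large $T$ there is a largest $\theta^*$ with $c(\theta^*)<T$ that satisfies (3). The mechanism $\mathcal M_{\rm NET}(\theta^*)$ sustains $\theta^*$, and no mechanism sustains a higher quality.*

### 4.2 Allowing Mixed Equilibria

A site might hope to do better by inducing a spread of qualities and then learning which contribution is best. To first order it cannot.

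**Theorem 4.2.** *Let $c(q)=A(\gamma-q)^{-\alpha}$, and assume (A) or (B). Put*
$$D=\frac{\kappa\,T^{3/2}}{\sqrt{\gamma(1-\gamma)}},\qquad \Delta_K=\Big(\frac{\alpha AK^2}{(K-1)D}\Big)^{1/(\alpha+1)},\qquad \Delta_\infty=\frac{\alpha T}{D}.$$
*Then $R^*(T)=(1+o(1))\,T\min\{\Delta_K,\Delta_\infty\}$, and the equilibrium of Theorem 4.1 has regret $(1+o(1))R^*(T)$.*

When the pool of agents is large, for instance when $K=\Theta(T)$, the scale of costs drops out of the answer. In this regime we can also allow the agents' abilities to differ.

**Corollary 4.1.** *Suppose each agent independently has one of finitely many types $\tau$, with probability $\rho_\tau>0$ and cost $A_\tau(\gamma-q)^{-\alpha}$, where $0<\alpha\le1$. If $K/T^{1-\alpha/2}\to\infty$, then*
$$R^*(T)=(1+o(1))\,\frac{3\alpha}4\sqrt{2\pi\gamma(1-\gamma)\,T},$$
*and this is attained in an equilibrium of a net-vote mechanism.*

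At the other extreme, with one type and $K$ fixed, the optimal regret has order $T^{(2\alpha-1)/(2\alpha+2)}$. Here the choice of equilibrium does not matter.

**Theorem 4.3.** *Let $c(q)=A(\gamma-q)^{-\alpha}$ with $0<\alpha<2$, and fix $K\ge 2$. Then every symmetric equilibrium of $\mathcal M_{\rm NET}(\theta^*)$ has regret $(1+o(1))R^*(T)$.*

## 5 Discussion

The optimal mechanism is a poor bandit algorithm in the usual sense. Given two exogenous arms with different qualities above $\theta$, it displays the worse one forever with positive probability. The same tendency to stay with a leader is what makes each extra upvote valuable to a contributor. We close with three questions that our results leave open.

**Steeper costs.** With many entrants, our bound on the views of an agent who falls short of $\theta^*$ by $x/\sqrt T$ decays like $1/x$, while her cost decays like $x^{-\alpha}$. This is why Corollary 4.1 stops at $\alpha=1$. What is the exactly optimal rule beyond that point?

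**Robustness.** The mechanism of [9] needs no knowledge of costs and has sublinear regret in every symmetric equilibrium. We do not know whether the constant in Corollary 4.1 can be attained with these two properties.

**Displaying multiple contributions.** When several positions are visible, does sorting the whole page by net votes still maximize incentive power?

# APPENDIX

## A Proofs of Results in Main Text

We abbreviate $w=w(\theta)$. Let $X$ equal $1$ with probability $\theta$ and $-w$ otherwise. It has mean $0$ and variance $w$.

**Proof of Theorem 3.1:** The probability that $I_t=i$ is a sum, over histories of the first $t-1$ periods, of terms proportional to $\prod_jq_j^{u_j}(1-q_j)^{d_j}$. The operator $q_i\,\partial/\partial q_i$ multiplies such a term by $u_i-w(q_i)d_i$. Hence, with votes counted just before period $t$,
$$q_i\frac{\partial N_i}{\partial q_i}=E\sum_{t=1}^T\mathbf 1\{I_t=i\}\big(u_i-w(q_i)d_i\big).\tag{4}$$
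So $\Pi$ is the expected payoff in a control problem. Arm $i$ has state $x_i=u_i-w(q_i)d_i$, and displaying it earns $x_i$ and moves $x_i$ by one random step.

(i) *Equal qualities.* When every quality is $\theta$, the optimal values are given by $V_0=0$,
$$Q_n^i(x)=x_i+E\,V_{n-1}(x+Xe_i),\qquad V_n=\max_iQ_n^i .$$
Put $L_n^i=V_n-Q_n^i$. Displaying $i$ and then $j$ has the same effect as displaying $j$ and then $i$. So for $n\ge2$ and $i\ne j$,
$$Q_n^i(x)-Q_n^j(x)=E\,L_{n-1}^j(x+Xe_i)-E\,L_{n-1}^i(x+Xe_j).\tag{5}$$
A *transfer from $j$ to $i$* replaces $x$ by $x'=x+\delta(e_i-e_j)$, where $\delta\ge0$. We prove three claims by induction on $n$.

* (a) If $x_i\ge x_j$, then $Q_n^i(x)\ge Q_n^j(x)$.
* (b) A transfer from $j$ to $i$ does not decrease $L_n^j$. Equivalently, by reversing the transfer, it does not increase $L_n^i$.
* (c) It does not increase $L_n^l$, if $l\ne i,j$ and $x_l$ is at least every coordinate of $x'$ other than the $j$th.

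For $n=1$ these follow from $L_1^j=\max_i x_i-x_j$. Assume them for $n-1$. By (5) and (b), a transfer from $j$ to $i$ does not decrease $Q_n^i-Q_n^j$. This difference vanishes by symmetry when $x_i=x_j$, which proves (a).

Now let $l$ be as in (c), and apply (5) to the pair $l,j$. Under the transfer, the first expectation does not decrease, by (b). The second does not increase, by (c), whose hypothesis does not involve $x_j$. So $Q_n^l-Q_n^j$ does not decrease. By (a), $L_n^l=(Q_n^j-Q_n^l)^+$ both before and after the transfer, which proves (c).

Finally, (a) gives $L_n^j=(Q_n^l-Q_n^j)^+$, where $l$ now indexes a largest coordinate other than the $j$th. Split the transfer into a first part during which we can take $l\ne i$, and a second during which we can take $l=i$. We have shown that $Q_n^l-Q_n^j$ does not decrease in either part, which proves (b).

By (a), displaying a largest coordinate is always optimal, so $W_k(\theta)=V_T(0)$. The recursion shows that this is continuous in $\theta$.

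(ii) *Unequal qualities.* Each $V_n$ is convex, by induction. If $q_i\le\theta$, the step $X_i$ of arm $i$ has mean zero and lies in $[-w,1]$. Bounding a convex function on this interval by its chord gives
$$x_i+E\,V_{n-1}(x+X_ie_i)\le x_i+E\,V_{n-1}(x+Xe_i)\le V_n(x).$$
By backward induction, every algorithm has $\Pi(\mathbf q)\le V_T(0)$. □

We next describe the sample paths of the net-vote rule. After $t$ periods, let $U_t$ be the sum of all scores and $M_t$ the largest score. Put
$$\ell_t=\min_{r\le t}M_r\le0,\qquad Z_t=M_t-\ell_t,\qquad Y_t=-\min_{r\le t}U_r .$$

**Lemma A.1.** *Fix the labels and each arm's sequence of votes.*

*(i) At most one score exceeds $\ell_t$. Also $Z_t=U_t+Y_t$ and $-Y_t/k\le\ell_t\le-Y_t/k+w$.*

*(ii) Deleting the displays of one arm leaves an initial segment of the sequence that the rule would produce on the other arms alone. An arm's number of views does not decrease if one of its downvotes becomes an upvote, if a rival's upvote becomes a downvote, or if a rival is removed.*

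*Proof.* (i) We claim that all scores but the leader's lie in $[\ell_t-w,\ell_t]$. This holds at $t=0$. If the leader's next score is at least $\ell_t$, then $\ell$ is unchanged and the claim persists. Otherwise all scores lie in $[\ell_t-w,\ell_t]$, so $\ell_{t+1}=M_{t+1}$ and the claim again persists. The same two cases give $Z_{t+1}=(Z_t+U_{t+1}-U_t)^+$, so $Z_t=U_t+Y_t$. Summing the scores gives $k\ell_t+Z_t-kw\le U_t\le k\ell_t+Z_t$, which is the last assertion.

(ii) Let $y_i(n)$ be the minimum of arm $i$'s scores after $0,1,\dots,n$ displays. We claim that the rule always picks the arm with the largest running minimum, with ties going to the lowest label, and that every other arm's score equals its running minimum. Indeed, the displayed arm stays first under both criteria until it sets a new minimum. At that moment every score equals its running minimum, so the criteria agree.

Identify the $(n+1)$st display of arm $i$ with the pair $(i,n)$. The displays then occur in order of decreasing $y_i(n)$, then increasing $i$, then increasing $n$. Both assertions follow. □

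**Proof of Theorem 3.2:** When all qualities equal $\theta$, the process $U$ is a random walk with step $X$, and (4) gives $W_k=\sum_{t<T}E[M_t]$. Since $E[U_t]=0$, Lemma A.1 yields
$$0\le E[M_t]-(1-1/k)E[Y_t]\le w.$$
Donsker's theorem and Doob's $L^2$ inequality give $E[Y_t]=(1+o(1))\sqrt{2wt/\pi}$. The steps are bounded, so this also holds along any sequence of values of $\theta$ converging in $(0,1)$, and hence uniformly on compact sets. Now sum over $t$. □

**Proof of Proposition 3.1:** After one display of each arm, the algorithm maximizes the index $u_i/n_i+\sqrt{2\ln T/n_i}$, where $n_i=u_i+d_i$. By Hoeffding's inequality, with probability at least $1-2/T$ we have $|u_i-\theta n_i|\le\sqrt{1.5\,n_i\ln T}$ for all arms at all times. On this event each index exceeds $\theta$ by between $(\sqrt2-\sqrt{1.5})\sqrt{\ln T/n_i}$ and $(\sqrt2+\sqrt{1.5})\sqrt{\ln T/n_i}$.

The displayed arm therefore has $n_i\le200\min_jn_j\le200T/G$. Its term in (4) is $(u_i-\theta n_i)/(1-\theta)=O(\sqrt{T\ln T/G})$. The exceptional event contributes at most $2T$ in total. □

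The next lemma controls large reductions in quality. From now on, $s=\sqrt{\theta(1-\theta)/T}$.

**Lemma A.2.** *Let $N(x)$ be the expected number of views under $\mathcal M_{\rm NET}(\theta)$ of an agent with quality $\theta-xs$ who faces $k-1$ rivals of quality $\theta$. Along any sequence with $T\to\infty$, $k\to\infty$ and $\theta\to\gamma$,*
$$\limsup\ \sup_{0<x\le\theta/s}\ \frac{xkN(x)}T\le2.31\sqrt{2/\pi}<1.85 .$$

*Proof.* Run the rule on the rivals alone. For this run, let $Y=Y_T$ and $\ell=\ell_T$, and let $J$ be the number of rivals whose score has been negative by time $T$. We have $\ell=0$ unless $J=k-1$, and always $(k-1)|\ell|\le Y$.

By Lemma A.1(ii), the agent is displayed only if her label is at most $J+1$, and only while her score is at least $\ell$. Her final score is thus at least $\ell-w$. Each display changes her score by $-x\sqrt{w/T}$ in expectation, and her label is uniform. Wald's identity gives
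$$x\sqrt{w/T}\;kN(x)\le E[(J+1)(w+|\ell|)]\le w+wE[J]+\tfrac k{k-1}E[Y;\,J=k-1].\tag{6}$$

Let $S_1,S_2,\ldots\in(0,w]$ be the sizes of the strict descending ladder steps of the rivals' walk $U$. We use a standard consequence of the Wiener–Hopf factorization [6, Ch. XVIII]: for a centered walk, the mean strict descending ladder step times the mean weak ascending ladder step equals half the variance. Ascending steps are at most $1$, so $E[S_1]\ge w/2$.

The rivals are first displayed in label order, each until its score turns negative. So $J$ is the number of descending ladder epochs up to time $T$, capped at $k-1$. With $B=S_1+\dots+S_{k-1}$, we get $\{J=k-1\}=\{Y\ge B\}$. Wald's identity at the stopping time $\min(J+1,k-1)$ gives $\frac w2E[J]\le E[\min(Y,B)]+w$. Substituting in (6),
$$\frac{xkN(x)}T\le\frac{E\big[2\min(Y,B)+Y\mathbf 1\{Y\ge B\}\big]}{\sqrt{wT}}+o(1),$$
and the right side does not depend on $x$.

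The variable $Y/\sqrt{wT}$ has bounded second moment and converges in law to $\xi$, the absolute value of a standard normal. Also $B/E[B]\to1$ in probability. Pass to a subsequence on which $E[B]/\sqrt{wT}\to v\in[0,\infty]$. If $v$ is $0$ or $\infty$, the right side has limit at most $2E[\xi]=2\sqrt{2/\pi}$. Otherwise its limit is $2E[\xi]+E[2v-\xi;\,\xi\ge v]$, and
$$\frac{E[2v-\xi;\,\xi\ge v]}{\sqrt{2/\pi}}\le e^{-v^2/2}\int_0^v(v-y)e^{-vy}\,dy=e^{-v^2/2}\,\frac{v^2-1+e^{-v^2}}{v^2}\le\frac{v^2e^{-v^2/2}}{1+v^2}.$$
The last expression is largest at $v=1$, where it is less than $0.31$. □

**Proof of Theorem 4.1:** Put $\lambda=c'/c$. Under either assumption $c^{-1/2}$ is concave, so $\ln c$ is convex and $\gamma-q\le2/\lambda(q)$. Under (A), $\lambda/c=-(1/c)'$ is nondecreasing, so $c=O(\lambda)$ near $\gamma$. By Jensen's inequality,
$$a(\beta)=T\,E\Big[\frac1{1+\text{Binomial}(K-1,\beta)}\Big]\ge\frac T{1+K\beta}.\tag{7}$$

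(i) *The candidate.* Both sides of (3) are continuous, and (3) holds at $\theta=0$. As $c(\theta)\uparrow T$ we have $\beta(\theta)\to0$, so the right side tends to $0$ because $W_1=0$, and (3) fails. Hence $\theta^*$ exists and satisfies (3) with equality. We saw in §4.1 that no higher quality is sustainable.

For fixed $\theta\in(0,\gamma)$, either $\beta(\theta)=1$ or, by (7), $K\beta(\theta)\ge T/c(\theta)-1$. The right side of (3) equals $a(\beta)E[W_k\mid k\ge1]/T$ with $a(\beta)\ge c(\theta)$, so it is $\Omega(\sqrt T)$ by Theorem 3.2. Thus $\theta^*\to\gamma$.

Under (B) we can say more. For any fixed $r>0$, the quality $\gamma-r/\sqrt T$ has cost $o(T/K)$ and marginal cost $o(T^{3/2}/K)$, so it satisfies (3) for large $T$. Therefore $\gamma-\theta^*=o(T^{-1/2})$.

From now on write $\theta=\theta^*$, $\beta=\beta(\theta)$ and $a=a(\beta)$. Let $b$ refer to $\mathcal M_{\rm NET}(\theta)$ when the others play $(\beta,\theta)$, and define
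$$H(\mu)=\frac{b(\theta+\mu s)}a,\qquad\eta=H'(0),\qquad\varepsilon=s\lambda(\theta).$$
Then $H(0)=1$, and $H$ is nondecreasing by Lemma A.1(ii). Equality in (3) says that $b'(\theta)=c'(\theta)$. Together with Theorem 3.2, this gives
$$\varepsilon=\frac{\eta a}{c(\theta)}\ge\eta,\qquad\eta=(1+o(1))\,\kappa\,E[1-1/k\mid k\ge1].\tag{8}$$
The entry condition holds by the choice of $\beta$. It remains to show, for all $\mu$ with $\theta+\mu s\in[0,\gamma)$, that
$$H(\mu)-1\le C(\mu):=\frac{c(\theta+\mu s)-c(\theta)}a.\tag{9}$$

It suffices to prove this along subsequences on which either $\varepsilon\to\infty$ or $\varepsilon$ is bounded. In the first case (8) forces $a>c(\theta)$, so $\beta=1$ and $\eta\ge\kappa/2-o(1)$.

In the second case (A) holds, since (B) implies $\varepsilon\to\infty$. Then $c(\theta)=O(\lambda(\theta))=O(\sqrt T)$. It follows that $a=O(\sqrt T)$: either $\beta<1$ and $a=c(\theta)$, or $\beta=1$ and we use (8). By (7), $K\beta=\Omega(\sqrt T)$, and so $\eta\to\kappa$.

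(ii) *A change of measure.* Run the rule with all qualities equal to $\theta$ and with $k$ conditioned to be positive. Choose $t$ uniformly from $\{0,\dots,T-1\}$, and let $u,d$ be the vote counts of the leader after $t$ periods. An entrant sees $k$ with its size-biased distribution, and has each label with probability $1/k$. These factors cancel, so for $q=\theta+\mu s$,
$$H(\mu)=E\Big[\Big(\frac q\theta\Big)^{u}\Big(\frac{1-q}{1-\theta}\Big)^{d}\Big]=E\big[e^{f(\mu)m-g(\mu)\nu}\big].\tag{10}$$
Here $m=M_t/\sqrt{wT}$, $\nu=(u+d)/T\in[0,1]$, and
$$f(\mu)=\sqrt{\theta(1-\theta)T}\,\ln\frac{w(q)}{w(\theta)},\qquad g(\mu)=T\Big(\theta\ln\frac\theta q+(1-\theta)\ln\frac{1-\theta}{1-q}\Big)\ge0 .$$
We have $f(0)=g(0)=g'(0)=0$ and $f'(0)=1$. Also $f\to\mu$ and $g\to\mu^2/2$ in $C^2$ on compact sets.

By Lemma A.1, $|M_t|\le3\max_{r\le T}|U_r|$. The maximal form of Hoeffding's inequality therefore bounds each exponential moment of $m$ uniformly in $T$. In particular, $|H''|\le C_0$ on $[-1,1]$ for some constant $C_0$.

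(iii) *The case $\varepsilon\to\infty$.* Put $x_0=\min\{1,\kappa/(3C_0)\}$. For large $T$ we have $2/\varepsilon\le x_0\le\eta/C_0$, and every feasible $\mu$ is at most $2/\varepsilon$. Convexity of $\ln c$ and the inequality $e^z\ge1+z+z^2/(2+|z|)$ give
$$C(\mu)\ge\frac\eta\varepsilon\big(e^{\varepsilon\mu}-1\big)\ge\eta\mu+\frac{\eta\mu^2}{2/\varepsilon+|\mu|}.$$
For $|\mu|\le x_0$ this is at least $\eta\mu+C_0\mu^2/2\ge H(\mu)-1$. For $\mu<-x_0$, monotonicity gives
$$H(\mu)-1\le H(-x_0)-1\le-\eta x_0/2\le-\eta/\varepsilon\le C(\mu).$$
This proves (9) in the first case.

(iv) *The case of bounded $\varepsilon$.* Since $1/c$ lies below its tangent at $\theta$, every feasible $\mu$ has $\varepsilon\mu<1$, and
$$C(\mu)\ge\frac{\eta\mu}{1-\varepsilon\mu}\ge\frac{\eta\mu}{1-\eta\mu}.$$
So it suffices to prove, for feasible $\mu$, that
$$H(\mu)\le\frac1{1-\eta\mu}.\tag{11}$$
Such $\mu$ satisfy $\mu<1/\eta<2$ for large $T$.

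Let $\nu'T$ be the number of periods since $Z$ was last zero, as of time $t$. By Lemma A.1(i), the current leader was displayed in all of those periods, so $\nu'\le\nu$. Replacing $\nu$ by $\nu'$ in (10) defines a function $\bar H\ge H$ with $\bar H(0)=1$ and $\bar H'(0)=\eta$.

Since $k\to\infty$ in probability and $|\ell_t|\le Y_t/k$, we have $m-Z_t/\sqrt{wT}\to0$ in probability. By Donsker's theorem, $(m,\nu')$ converges in law to the height of a Brownian motion above its running minimum and the time since that minimum, both taken at an independent uniform time in $[0,1]$. The limit passes through because the time of the minimum is almost surely unique.

At a fixed time $r$, this pair has density
$$\frac{y\,e^{-y^2/(2v)}}{\pi\sqrt{v^3(r-v)}},\qquad y>0,\ 0<v<r,$$
by time reversal and the joint law of the Brownian maximum and its location [12, §2.8]. Averaging over $r$ shows that the limit has the law of $(\zeta z,z^2)$. Here $\zeta$ and $z$ are independent, with densities $\zeta e^{-\zeta^2/2}$ on $(0,\infty)$ and $\frac4\pi\sqrt{1-z^2}$ on $(0,1)$.

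The moment bounds in (ii) now show that $\bar H$ converges in $C^2$ on compact sets to
$$h(\mu)=\frac4\pi\int_0^1\psi(\mu z)\sqrt{1-z^2}\,dz,\qquad\psi(y)=\int_0^\infty\zeta e^{-(\zeta-y)^2/2}\,d\zeta .$$
We have $\psi''(y)=e^{-y^2/2}\le1$ and $\int_0^\infty\psi(-y)\,dy=\frac12\sqrt{\pi/2}$. Hence
$$h''\le E[z^2]=\tfrac14,\qquad h(-x)\le\frac{\sqrt{2/\pi}}x\quad(x>0).$$

We check (11), for large $T$, on three ranges.

* For $-2\le\mu<1/\eta$, Taylor's theorem gives $\bar H(\mu)\le1+\eta\mu+0.13\mu^2$. The right side of (11) is at least $1+\eta\mu+\eta^2\mu^2/(1+2\eta)$, and $\kappa^2/(1+2\kappa)>0.137$.
* For $\mu=-x$ with $2\le x\le200$, we have $(1+\eta x)\bar H(-x)\le\sqrt{2/\pi}\,(\frac12+\kappa)+o(1)<1$.
* For $\mu=-x$ with $x>200$, we average Lemma A.2 over $k$. The event $k<K\beta/2$ has probability $e^{-\Omega(\sqrt T)}$, and on it $xkN(x)/T\le x=O(\sqrt T)$ by monotonicity. So $xH(-x)\le1.85$, and $(1+\eta x)H(-x)\le1.85\,(\frac1{200}+\eta)<1$.

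This proves (11), and with it the theorem. □

**Proof of Theorem 4.2:** (i) *Upper bound.* We keep the notation of the last proof, and note that $1/s=(1+o(1))D/(\kappa T)$. In both cases of that proof, $\varepsilon\ge\kappa-o(1)$ and $\eta\ge(\kappa-o(1))(1-1/K)$. The first bound gives
$$\gamma-\theta=\frac{\alpha s}\varepsilon\le(1+o(1))\Delta_\infty.$$
The second, together with $a\ge T/K$, gives
$$c'(\theta)=\frac{a\eta}s\ge(1-o(1))\frac{(K-1)D}{K^2},$$
that is, $\gamma-\theta\le(1+o(1))\Delta_K$. The regret is at most $T(\gamma-\theta)+T\Pr(k=0)$. The last term is negligible, since $\Pr(k=0)$ is $0$ or $e^{-\Omega(\sqrt T)}$.

(ii) *Lower bound.* Take any mechanism and symmetric equilibrium, with regret $R$ and profit $p$. We may assume $R=O(\sqrt T)$, so $\Pr(k\ge1)\to1$. Write $\Delta=\gamma-q$ with $q\sim F$. Then
$$R\ge K\beta\,E[(c+p)\Delta],\qquad K\beta\,E[c+p]=(1-o(1))T.$$
We have $c'=\alpha c/\Delta$, so $\gamma c'=qc'+\alpha c$. By (1), (2) and Theorems 3.1 and 3.2,
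$$K\beta\,E[c']\le\frac{E[W_k(\gamma)]+\alpha T}\gamma\le(1+o(1))\Big(1-\frac1K\Big)D.\tag{12}$$

If $p=0$, the Cauchy–Schwarz inequality gives
$$(1-o(1))T^2=(K\beta\,E[c])^2\le K\beta\,E[c\Delta]\cdot K\beta\,E[c/\Delta]\le(1+o(1))\frac{RD}\alpha,\tag{13}$$
so $R\ge(1-o(1))T\Delta_\infty$.

If $p>0$, then $\beta=1$. Put $\delta=E[\Delta^{-\alpha-1}]^{-1/(\alpha+1)}$, so that $\delta\ge(1-o(1))\Delta_K$ by (12). The power mean inequality gives $E[\Delta]\ge\delta$ and $E[c]\le A\delta^{-\alpha}$.

* If $\alpha\le1$, it also gives $E[c\Delta]\ge A\delta^{1-\alpha}\ge\delta E[c]$. Hence $R\ge\delta KE[c+p]=\delta T$.
* Under (B), $KE[c]=O(K\Delta_K^{-\alpha})=o(T)$. Hence $Kp=(1-o(1))T$, and $R\ge Kp\,\delta$.

In either case $R\ge(1-o(1))T\Delta_K$. □

**Proof of Corollary 4.1:** The stated value is $T\Delta_\infty$. Take the equilibrium of Theorem 4.1 for $K$ agents who all have the cost of the cheapest type $\tau$. It has $K\beta\le T/c(\theta^*)=O(T^{1-\alpha/2})$, so $\beta\to0$ and profits are zero. Now let type $\tau$ enter with probability $\beta/\rho_\tau$, and let all other types stay out. Each agent faces the same distribution of rivals as before, and types with higher costs cannot profit by entering. This is an equilibrium with the required regret.

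For the lower bound, let $\beta$ be the overall entry probability, and take expectations over an entrant's type and quality. Then (12) holds as before. Suppose $R=O(\sqrt T)$. If a type has profit $p_\tau>0$, all agents of that type enter, so $K\rho_\tau E[c\mid\tau]\le T$. Jensen's inequality gives
$$E[\Delta\mid\tau]\ge(A_\tau\rho_\tau K/T)^{1/\alpha}=\omega(T^{-1/2}).$$
Since $R\ge K\rho_\tau p_\tau E[\Delta\mid\tau]$, total profits are $o(T)$. Thus $K\beta E[c]=(1-o(1))T$, and (13) applies. □

**Proof of Theorem 4.3:** Since $K$ is fixed, part (iii) of the proof of Theorem 4.1 applies, and we use $\theta,H,\eta,x_0$ from there. By Theorem 4.2, $\gamma-\theta=(1+o(1))\Delta_K=o(s)$ and $c(\theta)=o(T)$. By Pinsker's inequality, moving a quality near $\gamma$ by $o(s)$ changes the law of its first $T$ votes by $o(1)$ in total variation. It therefore changes every agent's expected views by $o(T)$.

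Let $(\beta,F)$ be any symmetric equilibrium, with attention function $b$ and profit $p\le T/K$. By Lemma A.1(ii), an agent who chooses $\theta$ does at least as well as against $K-1$ rivals of quality $\gamma$. So $b(\theta)\ge T/K-o(T)$. Hence $\beta=1$, and both $p$ and $b(\theta)$ equal $T/K+o(T)$.

Fix $x\in(0,x_0]$, so that $H(-x)\le1-\eta x/2$. If one agent has quality $\theta-xs$ and the rest have $\theta$, each of the rest receives $T/K+\Omega(T)$ views. By monotonicity, $b(\theta)=T/K+o(T)$ therefore forces $F(\theta-xs)\to0$.

Since $x$ was arbitrary, all rivals are within $o(s)$ of $\theta$ with probability $1-o(1)$. Consequently $b(\theta-xs)=H(-x)T/K+o(T)<p$, and no quality at or below $\theta-xs$ lies in the support of $F$. So the whole support is within $o(s)$ of $\theta$.

At any profile from the support, the random sum in (4) has $L^2$ norm $O(T^{3/2})$, by Doob's inequality. Replacing $w(q_i)$ by $w(\theta)$ changes that sum by $o(T^{3/2})$. By the total variation bound and the Cauchy–Schwarz inequality, replacing the profile by $(\theta,\dots,\theta)$ then changes its expectation by $o(T^{3/2})$. Averaging over labels and using (2), we obtain
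$$q\,c'(q)=q\,b'(q)=(1+o(1))\frac{W_K(\theta)}K=(1+o(1))\,\theta c'(\theta)$$
uniformly on the support. Hence $\gamma-q=(1+o(1))(\gamma-\theta)$ there, and the regret is $(1+o(1))T\Delta_K=(1+o(1))R^*(T)$. □
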